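# A Discussion of the Zeroing Rule in the Saddle Point Algorithm for LP Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The saddle point algorithm of Shang, Zhang and Cheng is an extragradient method with predictor step $\rho_1$ and corrector step $\rho_2=\theta\rho_1$, where $0<\theta<2$. Its corrector is not projected. Instead, a variable is set to zero whenever its predictor is zero. We determine, up to absolute constant factors, the largest $\rho_1\|A\|$ for which this rule converges on every solvable linear program from every starting point. For equality constraints it is of order $2-\theta$. For inequality constraints, with the rule applied to the multipliers too, it is of order $(2-\theta)/\log(2+1/\theta)$. For steps below a small absolute multiple of these orders, convergence is R-linear, and on unsolvable problems the residual tends to the smallest change of the data that restores solvability.

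**Key words** linear programming; saddle point algorithm; extragradient method; active set; cycling

## Preface

In 1995 Shang, Zhang and Cheng [1] described a two-step iteration for LP problems with
$$\rho_1=\frac{k}{\sqrt{\mu g_{\max}}},\qquad \rho_2=\frac{2\rho_1}{k^2+1},\qquad \mu>1 .$$
We take $g_{\max}=\|A\|^2$. Their formula (41) contains an unusual *zeroing rule*: the predictor alone decides which variables vanish at the next iterate. Their proof keeps this set of variables fixed. It is therefore natural to ask **how large the safety factor $\mu$ must be when the set changes.**

We show that the answer has order $(k+1/k)^2$ for equality constraints, and order $(k+1/k)^2\log^2(2+k)$ for the same rule with inequality constraints. In particular, no fixed $\mu$ works for all $k$.

Formula (41′) of [1], read as an ordinary projection of the corrector, behaves differently. It is Korpelevich's method [2] with unequal steps, as also studied in [8], and it converges for every $\mu>1$ by the projection and contraction theory of He [3, 4]. Other ways of avoiding the second projection are due to Solodov and Tseng [5], Tseng [6], and Censor, Gibali and Reich [7]. All these methods decrease the distance to every solution. The zeroing rule does not, and it is discontinuous. The results on infeasibility detection in [9] and on degenerate active sets in [10] do not cover it either. We know of no earlier global analysis of it.

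We borrow He's basic inequality, Hoffman's error bound [11], and the Rademacher–Menshov dyadic argument. The logarithm has the same origin as the logarithmic norm of triangular truncation [12]. Reducing a wave on a ring to one scalar sequence is a standard device [13].

The sections treat (1) the iteration near a saddle point; (2) global convergence; (3) periodic orbits and the resulting thresholds; and (4) the characteristics of the rule.

## 1 The Iterative Formula near a Saddle Point

Let $A\ne0$ and consider

$$\text{(S)}\quad \max c^TX\quad\text{s.t. } AX+b=0,\ X\ge0,$$
$$\text{(I)}\quad \max c^TX\quad\text{s.t. } AX+b\ge0,\ X\ge0 .$$

Put $z=(X,\lambda)$. Let $J$ index the sign-constrained variables: $X$ in (S), and both $X$ and $\lambda$ in (I). Define
$$F(z)=Mz+q=\rho_1\begin{pmatrix}-A^T\lambda-c\\ AX+b\end{pmatrix},\qquad h=\|M\|=\rho_1\|A\|,\qquad \theta=\frac{\rho_2}{\rho_1},\qquad\delta=2-\theta .$$
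The matrix $M$ is skew-symmetric. Let $K=\{z:z_J\ge0\}$, with dual cone $K^*$. The saddle points are the $z\in K$ with $F(z)\in K^*$ and $z^TF(z)=0$.

The predictor is $w=P_K(z-F(z))$. Set
$$e=z-w,\qquad a=Me,\qquad C=\{i\in J:z_i\le F_i\},$$
and let $B$ be the complement of $C$. Then $e_B=F_B$, $e_C=z_C$, $F-e\in K^*$ and $F(w)=F-a$. The residual $e$ vanishes exactly at saddle points. The iteration is
$$z_i^+=z_i-\theta(F_i-a_i)\quad(i\in B),\qquad z_i^+=0\quad(i\in C).\tag{1}$$

For (S), this is formula (41) of [1]. For (I), it is our extension of the same rule. The parameters of [1] are $h=k/\sqrt\mu$ and $\theta=2/(k^2+1)$, so $\mu>1$ means $\theta(1+h^2)<2$.

**Theorem 1.** Let $\theta(1+h^2)<2$ and let a saddle point exist. There is $\varepsilon_0>0$, depending on the problem and the steps, such that every orbit of (1) which reaches $\|e\|\le\varepsilon_0$ converges R-linearly to a saddle point.

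*Proof.* (1) For a saddle point $z^*$, complementarity gives $(F-e-F(z^*))^T(w-z^*)\le0$. By skew-symmetry this is He's inequality $(e-a)^T(z-z^*)\ge\|e\|^2$. Also $\|e-a\|^2\le(1+h^2)\|e\|^2$.

The point $z^+$ is $z-\theta(e-a)$ with its $C$-entries erased. Hence, if $z_C^*=0$,
$$\|z^+-z^*\|^2\le\|z-z^*\|^2-\theta\bigl(2-\theta(1+h^2)\bigr)\|e\|^2.\tag{2}$$
Call $z^*$ *adapted* to $z$ if all positive entries of $z^*_J$ exceed $(1+h)\|z-z^*\|$. At such an entry $F_i(z^*)=0$, so $z_i>F_i(z)$. Thus (2) holds, and $z^*$ remains adapted at all later steps.

(2) For $C\subset J_0\subset J$, every solution of
$$z_{J_0}=0,\qquad z_J\ge0,\qquad F_B(z)=0,\qquad F_C(z)\ge0$$
is a saddle point. There are finitely many such systems, and an infeasible one has positive minimum violation. By Hoffman's bound there are $v_0>0$ and $\Lambda\ge1$ such that a point violating each constraint of one system by at most $v\le v_0$ lies within $\Lambda v$ of a solution of that system.

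Let $e\ne0$ be small and put $\Gamma=(3+h)\Lambda$. One of the intervals $(\Gamma^l\|e\|,\Gamma^{l+1}\|e\|]$, $0\le l\le|J|$, contains no entry of $z_J$. Let $v$ be its left end and $J_0=\{i\in J:z_i\le v\}$. Then $z$ violates the corresponding system by at most $v$. The nearby solution $z^*$ has $\|z-z^*\|\le\Lambda v$, and the positive entries of $z_J^*$ exceed $(2+h)\Lambda v$. So $z^*$ is adapted.

(3) By (2), $\sum_{t'\ge t}\|e(t')\|^2\le\text{const}\cdot\|e(t)\|^2$ whenever $\|e(t)\|\le\varepsilon_0$. Hence $e\to0$ and these tails decay geometrically. Since $\|z^+-z\|\le(3+2h)\|e\|$, the theorem follows. ∎

## 2 Convergence When the Active Set Changes

In this section $O(\cdot)$ hides absolute constants only. Put
$$L=\lceil1/\theta\rceil,\qquad \tau=\theta L\in[1,2),\qquad \eta=\|M\|+\|M_{JJ}\|\log_2L .$$
For (S) we have $M_{JJ}=0$ and $\eta=h$. For (I) we have $\eta=h(1+\log_2L)$.

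We use a potential built from the residual. Let $\psi_i=\min(z_i^-,F_i^-)$ for $i\in J$, where $v^-=\max(-v,0)$, and let $\psi_i=0$ otherwise. Set
$$\phi_i=F_i^2+\psi_i^2\ \ (i\in B),\qquad \phi_i=\tfrac12z_i^2+\psi_i^2\ \ (i\in C),\qquad \Phi=\sum_i\phi_i .$$
Then $\frac12e_i^2\le\phi_i\le2e_i^2$.

*Window $p$* consists of the times $pL+j$, $0\le j\le L$. Within a window, a superscript denotes $j$. Define
$$Y^j=z^j-z^0+\theta je^0,\qquad E^j=e^j-e^0,\qquad f^j=MY^j,\qquad g^j=ME^j,$$
so that
$$F^j=F^0-\theta ja^0+f^j,\qquad a^j=a^0+g^j.\tag{3}$$
For a scalar sequence write $|v|_*^2=L^{-1}\sum_{j<L}(v^j)^2+(v^L)^2$ and $\mathrm{TV}(v)=\sum_{j<L}|v^{j+1}-v^j|$. Put
$$\varepsilon_i=|f_i|_*+|g_i|_*+\mathbf 1_{i\in J}\max_j|f_i^j|,\qquad u_i=|a_i^0|+\varepsilon_i .$$

**Definition.** For $i\in J$, a window is *positive* if $F_i^0>10u_i$, *negative* if $F_i^0<-10u_i$, and *critical* otherwise. For any $i$, a window is:

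- *regular* if $i\notin J$, or if it is not critical and $i\in B$ throughout;
- *idle* if it is positive and $z_i=0$ throughout;
- *irregular* otherwise.

In these three cases let $(d_i,m_i)$ be $(|a_i^0|,0)$, $(0,0)$ and $(|e_i^0|,|a_i^0|)$ respectively.

We drop the index $i$. For $i\in J$, (3) gives
$$|F^j-F^0|\le2u,\qquad \theta\sum_{j<L}|a^j|\le2u.\tag{4}$$
This has two consequences.

**(P)** In a positive window, once $i\in C$, at all later times $z=0$ and $i\in C$.

**(N)** In a negative window, each step in $B$ adds $\theta(|F^j|+a^j)$ to $z$. After a zeroing, therefore, $z^j\ge-2u>F^j$ for the rest of the window. Without a zeroing, $z^L\ge z^0+|F^0|-4u$, which is at least $\max(z^0,-4u)$. In both cases $z^L\ge-4u$ and $i\in B$ at time $L$. If the window is irregular, looking back from its first time in $C$ gives $z^0\le F^0+4u$.

**Theorem 2.** For each coordinate and window, the quantity
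$$Q=\phi^L-\phi^0-2e^0(F^L-F^0)-2a^0Y^L$$
satisfies
$$Q\le-\tfrac\delta8d^2+O(d\varepsilon+\varepsilon^2+m^2).\tag{5}$$
Moreover,
$$\mathrm{TV}(Y)+|E|_*=O(d+m+\varepsilon),\tag{6}$$
and $L\sum_{j<L}(Y^{j+1}-Y^j)^2=O(d^2+\varepsilon^2)$ if $i\notin J$.

*Proof.* (1) In an idle window $Y$, $E$ and $Q$ vanish.

(2) In a regular window,
$$E^j=-\theta ja^0+f^j,\qquad Y^{j+1}-Y^j=\theta\bigl((1+\theta j)a^0+g^j-f^j\bigr).$$
These give (6), the last assertion, and $Y^L=\bigl(\tau+\frac12\tau(\tau-\theta)\bigr)a^0+O(\varepsilon)$. We have $\psi^L\le\psi^0$, by (N) if the window is negative and trivially otherwise. Hence
$$Q\le(E^L)^2-2a^0Y^L=-\tau\delta(a^0)^2+O(d\varepsilon+\varepsilon^2).$$

(3) Let the window be irregular, so $d=|e^0|$. If $i$ passes from $B$ to $C$ at time $j$, then $(1-\theta)F^{j-1}+\theta a^{j-1}<z^j\le F^j$. By (4),
$$|z^j|\le|F^0|+4u.\tag{7}$$
If the window is positive and begins in $C$, then $z^j=0$ for $j\ge1$. In all other cases $|F^0|\le d+10u$. Thus always $e^j=O(d+u)$, and the steps in $B$ have total length $O(d+u)$. The first zeroing has size $O(d+u)$, and each later one only undoes the steps since its predecessor. This proves (6).

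Next we show
$$\phi^L-\phi^0\le-\tfrac12d^2+O(du+u^2).\tag{8}$$

- In a critical window, $\phi^0\ge d^2/2$, while $\phi^L=O(u^2)$ by (4) and (7).
- In a positive window, either $\phi^L=0$ by (P), or $i$ first enters $C$ at time $L$. In the latter case $\phi^0=d^2$ and $\phi^L\le(d+4u)^2/2$.
- In a negative window, $|F^0|\le d$, and (N) gives $\phi^L\le(|F^0|+2u)^2+16u^2$. If it begins in $C$, then $\phi^0=d^2/2+(F^0)^2$. If it begins in $B$, then $d=|F^0|$ and $\phi^0\ge d^2+(d-4u)^2$ by (N).

By (4), (6) and (8), $Q\le-d^2/4+O(u^2)$, which implies (5). ∎

The harmful term in (5) is $m^2$. The next theorem shows that it is paid for by many regular windows.

**Theorem 3.** Fix a coordinate, and let subscripts denote windows. For integers $P\ge70$ and $T\ge1$,
$$\sum_{P\le p<T-P}m_p^2=O\Bigl(\sum_{p<T}\bigl(d_p^2/P+P\varepsilon_p^2\bigr)\Bigr).$$

*Proof.* We may assume $i\in J$. Write $a_p,F_p$ for the values at the start of window $p$. By (3),
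$$|a_{p+1}-a_p|\le\varepsilon_p,\qquad |F_{p+1}-F_p+\tau a_p|\le\varepsilon_p.\tag{9}$$
Take an irregular $p$ in the stated range with $\alpha=|a_p|>0$. Let $r\le P$ be the least radius for which $\sum_{|p'-p|\le r}\varepsilon_{p'}>\alpha/10$, or $r=P$ if there is none. Put $I=[p-r,p+r]$ and $I^\circ=(p-r,p+r)$.

(1) On $I^\circ$ we have $|a_{p'}-a_p|\le\alpha/10$ and $u_{p'}\le1.2\alpha$. By (9), $F_{p'}$ is monotone there, with increments of size at least $0.8\alpha$. So at most 31 windows have $|F_{p'}|\le12\alpha$. The others form one positive run and one negative run, either possibly empty.

By (P), the positive run consists of regular windows, then at most two irregular ones, then idle ones. By (N), each window of the negative run except the first begins with $z^0\ge-4.8\alpha>F^0+4u$, and so is regular. Thus $I$ contains at most 36 irregular windows. By (9),
$$\sum_Im_{p'}^2=O\Bigl(\alpha^2+\sum_I\varepsilon_{p'}^2\Bigr).$$

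(2) If $\sum_I\varepsilon_{p'}>\alpha/10$, then $\alpha^2=O(P\sum_I\varepsilon_{p'}^2)$.

Otherwise $r=P$. One half of $I^\circ$ then contains no idle window of the positive run: take the earlier half if $p$ belongs to that run, and a half missing the run if it does not. This half has at least $P-35$ regular windows, each with $d\ge0.9\alpha$. Hence $\alpha^2=O(\sum_Id_{p'}^2/P)$.

(3) In both cases $\sum_Im^2=O(\sum_I(d^2/P+P\varepsilon^2))$. A minimal subfamily of the intervals $I$ with the same union covers each window at most twice. Sum over this subfamily. ∎

Let
$$V=\{v:\ Mz+q-v\in K^*\text{ for some }z\in K\}.$$
This polyhedron consists of the changes of $q$ that make both the primal and the dual feasible. Let $v^*$ be its element of least norm.

**Theorem 4.** There is an absolute constant $\eta_0>0$ with the following property. If $0<\theta<2$ and $\eta\le\eta_0\delta$, then every orbit of (1) satisfies
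$$e(t)\to v^*,\qquad z(t+1)-z(t)\to-\theta v^*.$$
If a saddle point exists, the orbit converges R-linearly to one.

*Proof.* (1) We first bound the errors in one window. By (3) and the definitions,
$$\sum_i\bigl(|f_i|_*^2+|g_i|_*^2\bigr)\le h^2\sum_i\bigl(|Y_i|_*^2+|E_i|_*^2\bigr).$$
For the maxima, split $f_J=M_{JJ}Y_J+M_{JJ^c}Y_{J^c}$. By Cauchy–Schwarz in $j$, the squared maxima of the second part sum to at most $h^2L\sum_{i\notin J}\sum_j(Y_i^{j+1}-Y_i^j)^2$.

For the first part, let $\ell=1+\lfloor\log_2L\rfloor$. Each interval $[0,j)$ is a disjoint union of at most $\ell$ dyadic intervals contained in $[0,L)$. Writing $Y(I)$ for the increment over such an interval,
$$\sum_{i\in J}\max_j(M_{JJ}Y_J^j)_i^2\le\ell\sum_I\|M_{JJ}Y_J(I)\|^2\le\ell^2\|M_{JJ}\|^2\sum_{i\in J}\mathrm{TV}(Y_i)^2 .$$

Let $\mathcal D,\mathcal M,\mathcal E$ be the sums of $d^2,m^2,\varepsilon^2$ over all coordinates and the first $T$ windows. By Theorem 2, $\mathcal E=O(\eta^2)(\mathcal D+\mathcal M+\mathcal E)$.

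(2) Put $\Phi^*=\max_{p\le T}\Phi(pL)$, and apply Theorem 3 with $P=\lceil1/\eta\rceil$. Each of the at most $2P$ omitted windows contributes at most $\|a^0\|^2\le2h^2\Phi^*$. Therefore $\mathcal M=O(\eta\mathcal D+\mathcal E/\eta+\eta\Phi^*)$. For small $\eta_0$ it follows that
$$\mathcal M=O(\eta)(\mathcal D+\Phi^*),\qquad \mathcal E=O(\eta^2)(\mathcal D+\Phi^*).$$
By skew-symmetry, $\sum_iQ_i=\Phi^L-\Phi^0$ in each window. Summing (5) gives
$$\Phi(TL)-\Phi(0)\le-\tfrac\delta8\mathcal D+O(\eta)(\mathcal D+\Phi^*)\le-\tfrac\delta{16}\mathcal D+\tfrac12\Phi^* .$$
Applied at a time where the maximum is attained, this gives $\Phi^*\le2\Phi(0)$. Hence $\mathcal D,\mathcal M,\mathcal E$ are bounded independently of $T$.

(3) Consequently $d,m,\varepsilon$ tend to zero, and by (6) so do $E$ and $Y$. At the times $pL$, the definitions give $e_C=z_C\to0$ and $a_B\to0$. Thus
$$e_B=M_{BB}z_B+q_B+o(1),\qquad M_{BB}e_B=o(1).$$
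The range and kernel of $M_{BB}$ are orthogonal. So $e$ is within $o(1)$ of the projection of $q_B$ on $\ker M_{BB}$, extended by zeros. There are finitely many such vectors and $E\to0$. Hence $e(t)$ converges to one of them, $e^\infty$, and $q^Te^\infty=\|e^\infty\|^2$. Since $Y\to0$, also $z(t+1)-z(t)\to-\theta e^\infty$.

(4) Divide $z-e\in K$ and $F-e\in K^*$ by $t$. In the limit, $-e^\infty\in K$ and $-Me^\infty\in K^*$. If $v\in V$ with witness $z$, then
$$0\le-(e^\infty)^T(Mz+q-v)\le(e^\infty)^Tv-\|e^\infty\|^2 .$$
For $i\in J$, either $e_i^\infty<0$ and $z_i\to+\infty$, or $\liminf z_i\ge e_i^\infty\ge0$. So the distance from $z(t)$ to $K$ tends to zero. Together with $F-e\in K^*$, this shows $e^\infty\in V$. Thus $e^\infty=v^*$.

If a saddle point exists, then $v^*=0$. Also $\theta h^2<\delta$ for small $\eta_0$, so Theorem 1 applies. ∎

## 3 Some Periodic Orbits

Cycling already occurs for the problem $X=1$, $X\ge0$ with zero objective, $k=1$ and $\mu=10/9$. With $s=-\rho_1\lambda$, the start $(X,s)=(0,-113/141)$ has period five. To three decimals the orbit is
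$$(0,-0.801),\ (1.701,-0.980),\ (2.050,0.533),\ (0.572,0.999),\ (0,0.099).$$
The next three theorems show that the orders in Theorem 4 cannot be improved.

**Theorem 5.** For both (S) and (I) there is a solvable problem in one variable such that:

(a) if $\theta(1+h^2)>2$, no orbit starting away from the saddle point converges to it;

(b) as $\delta\to0$, there is a nonconstant periodic orbit for some $h=(2\pi+o(1))\delta$.

*Proof.* Take $A=1$, $b=-1$, $c=-\lambda_0$. Here $\lambda_0>0$ is so large that the constraint $\lambda\ge0$ of (I) is inactive on the orbit in (b). Put $y=\lambda_0-\lambda$ and $\zeta=X-1+\mathrm iy$. A step with $C=\emptyset$ multiplies $\zeta$ by
$$\kappa=1-\theta h^2+\mathrm i\theta h,\qquad |\kappa|^2=1-\theta h^2(\delta-\theta h^2).$$

(a) Here $|\kappa|>1$, so the saddle point is repelling. No other point maps onto it, because a step with $C\ne\emptyset$ produces a zero coordinate.

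(b) Let $N=\lfloor1/(2\delta)\rfloor$, $h\in[3/N,4/N]$ and $\zeta_0=-(1+\mathrm ih)$. Write $\kappa^t\zeta_0=-R_te^{\mathrm i\varphi_t}$, where $\varphi_t=\arctan h+t\arg\kappa$ and $\arg\kappa=(2+o(1))h$.

As $h$ crosses its interval, $\varphi_{N-1}$ moves from $6+o(1)$ to $8+o(1)$. So we can choose $h$ with $y_{N-1}=(\theta-1)h$. Then $\varphi_{N-1}=2\pi-h+o(h)$ and $h=(2\pi+o(1))\delta$. Now
$$X_t-hy_t=1-(1+h^2)|\kappa|^t\cos(\varphi_t+\arctan h),\qquad |\kappa|^{N-1}=1-\tfrac12h^2+o(h^2).$$
For $t\le N-2$ the cosine is at most $1-2h^2+o(h^2)$, so $X_t>hy_t$ and $C=\emptyset$. For $t=N-1$ it is $1-o(h^2)$, so $X$ is zeroed. The next point has $X=0$ and $y=y_{N-1}-\theta h=-h$, which is $\zeta_0$. ∎

In the next example each zeroing triggers another, around a ring of variables.

**Theorem 6.** For every sufficiently small $\theta$, some solvable problem (I) has a nonconstant periodic orbit with $h=O(1/\log(1/\theta))$.

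*Proof.* Put
$$\ell=\lfloor\theta^{-1/3}\rfloor,\qquad \beta=\Bigl(\sum_{l\le\ell}\frac1l-\frac12\Bigr)^{-1},\qquad N=\ell+1+\Bigl\lceil\frac{2\ell}{\beta\theta}\Bigr\rceil .$$
On $N$-periodic sequences define
$$(Hz)(t)=\beta\sum_{l=1}^{\ell}\frac{z(t-l)-z(t+l)}l .$$
This skew circulant annihilates constants and has $\ell_\infty$ norm at most 3. The classical bound $|\sum_{l\le\ell}\sin(lx)/l|\le2$ gives $\|H\|\le4\beta$.

(1) *A periodic sequence.* Let $\mathcal C=\{0,\dots,\ell\}$ and $\mathcal B=\{\ell+1,\dots,N-1\}$. Let $U$ be the nonempty compact convex set of $u\in\mathbb R^{\mathcal B}$ with $\sum u=1$ and $\|u\|_\infty\le9\theta$. For $u\in U$ define
$$z(1)=\dots=z(\ell+1)=0,\qquad z(t+1)=z(t)+u(t)\quad(t\in\mathcal B),$$
so that $z(0)=z(N)=1$. Then $Hz=\chi+O(\ell\theta)$, where $\chi(t)=\chi(1-t)=\beta\sum_{|t|<l\le\ell}1/l$ for $-\ell<t\le0$, and $\chi=0$ elsewhere.

Let $v=Hz$ on $\mathcal B$ and $v=z$ on $\mathcal C$. Then $\|H(z-v)\|_\infty\le8$. With $F=Hz-f$ and $e=v-f\mathbf 1_{\mathcal B}$, formula (1) prescribes the increments
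$$u'=-\theta H(z-v)+\theta f(1-H\mathbf 1_{\mathcal B})\quad\text{on }\mathcal B.\tag{10}$$
Choose the scalar $f$ so that $\sum u'=1$. Outputs of $H$ sum to zero, and $\mathbf 1_{\mathcal B}^TH\mathbf 1_{\mathcal B}=0$. Therefore $\theta f|\mathcal B|=1+O(\ell\theta)$, and so
$$f=(1+o(1))\frac{\beta}{2\ell},\qquad \ell\theta=o(f).$$
Thus $u\mapsto u'$ maps $U$ continuously into itself. Take a fixed point.

(2) *The active set.* For $2\ell<t<N-2\ell$, (10) gives $u(t)=\theta(f+o(f))>0$. Only $O(\ell)$ other increments remain, so $z\ge-o(f)$ everywhere. We have $F=\chi-f+o(f)$, and hence:

- for $t=0$, $F=1+\beta/2-o(\beta)>z$;
- for $1\le t\le\ell$, $F\ge\beta/\ell-f-o(f)>0=z$;
- for $\ell<t\le N-\ell$, $F=-f+o(f)<z$;
- for $-\ell<t<0$, $F\le1-\beta/2<z$.

So the rule zeroes exactly on $\mathcal C$.

(3) *The problem.* Take $\rho_1=1$, $\epsilon=\beta/\sqrt N$, and
$$A=\begin{pmatrix}H&\epsilon\mathbf 1\\-\epsilon\mathbf 1^T&0\end{pmatrix},\qquad b=-c=\begin{pmatrix}-f\mathbf 1\\ b_0\end{pmatrix},\qquad b_0>\epsilon\sum_t|z(t)| .$$
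Then $X(t)=\lambda(t)=\bigl((z(t+p))_{p\in\mathbb Z_N},0\bigr)$ is an orbit of (1); the last coordinates stay in $C$ at zero. The point $X=\lambda=(0,f/\epsilon)$ is primal and dual feasible, and $h\le5\beta$. ∎

This mechanism is unavailable for (S), where $M_{JJ}=0$. A different wave exists there.

**Theorem 7.** There is an absolute constant $h_1$ such that, for every sufficiently small $\theta$, some solvable problem (S) has a nonconstant periodic orbit with $h\le h_1$.

*Proof.* We construct a limiting wave, approximate it by a forced scalar orbit, and then choose a matrix that supplies the forcing.

(1) *The limiting wave.* For $j=1,2$ and $g>0$ put
$$\Delta_j(g)=(\mathrm ij+g)^2+g,\qquad T_j(g)=-\frac{(\mathrm ij+g,\ g)}{\Delta_j(g)}\in\mathbb C^2 .$$
Let $\mathsf E_j$ average over $g$ in a short interval about $g_j$, where $g_2=2$, and put $\kappa_j=\mathsf E_j[1/\Delta_j]$. We choose $g_1\in(1/2,2/3)$ so that
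$$\operatorname{Re}\kappa_1+4\operatorname{Re}\kappa_2=0,\qquad |\operatorname{Re}\kappa_1|<|\operatorname{Im}\kappa_1|,\qquad \bar s:=2\sum_j\operatorname{Re}\mathsf E_j[g/\Delta_j]\in(-1,0).\tag{11}$$

To see that this is possible, first use intervals of length zero. Then $\operatorname{Re}\kappa_2=1/34$, while $\operatorname{Re}\kappa_1$ is $-4/17$ at $g_1=1/2$ and positive at $g_1=2/3$. So the equation has a root between them. At any such root, $|\operatorname{Re}\Delta_1|\le1/4<\operatorname{Im}\Delta_1$ and $\bar s=-\frac4{17}(g_1-\frac12)$. The sign change and the strict inequalities persist for short intervals.

Define
$$S(t)=\bar s-2\operatorname{Re}\sum_j\mathsf E_j[g/\Delta_j]e^{\mathrm ijt},\qquad W(t)=-2\operatorname{Re}\sum_j\mathrm ij\kappa_j(e^{\mathrm ijt}-1).$$
The $j$th Fourier coefficient of $(S+W,S)$ is $\mathsf E_jT_j$. Since $\operatorname{Im}\kappa_j<0$, (11) gives
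$$W=2(1-\cos t)\bigl(|\operatorname{Im}\kappa_1|+\operatorname{Re}\kappa_1\sin t\bigr)+4|\operatorname{Im}\kappa_2|(1-\cos2t).$$
Thus $W>0$ on $(0,2\pi)$. Near zero, $W=\alpha t^2+O(t^3)$ and $S=-\beta t+O(t^2)$, with $\alpha,\beta>0$.

(2) *A forced orbit in continuous time.* Choose $d>0$ with $8\beta d^2+\frac{64}3\alpha d^4=2\pi$, and put $\sigma_0=3\beta d+\frac{16}3\alpha d^3$. For $\sigma$ near $\sigma_0$ and small $\epsilon$, set
$$\gamma=\epsilon^{-2},\qquad W_\epsilon=W-W(-d\epsilon),\qquad S_\epsilon=S+\sigma\epsilon,\qquad X_\epsilon=W_\epsilon+S_\epsilon .$$
Consider
$$(x-X_\epsilon)'=-(s-S_\epsilon)-\gamma(x-X_\epsilon)+\nu,\qquad (s-S_\epsilon)'=\gamma(w-W_\epsilon).\tag{12}$$
Start at $t_0=3d\epsilon$ with $x=s=0$, and first take $w=x-s$, $\nu=0$. With $r=t-t_0$,
$$w=W_\epsilon(t)-e^{-\gamma r}\Bigl[W_\epsilon(t_0)\cos\frac r\epsilon-\Bigl(\frac{X_\epsilon(t_0)}\epsilon+\epsilon S_\epsilon(t_0)\Bigr)\sin\frac r\epsilon\Bigr].$$
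Both $W_\epsilon(t_0)$ and $S_\epsilon(t_0)$ are positive, and $W_\epsilon$ is increasing near $t_0$. So $w'(t_0)>0$, and $w>0$ for $0<r\le\pi\epsilon$. After that the transient and its derivative are exponentially small in $1/\epsilon$. Hence $w$ next vanishes, transversally, at $t_1=2\pi-d\epsilon+o(\epsilon)$. This linear solution is negative on $(t_1,2\pi]$.

From $t_1$ to $t_0+2\pi$, set $x=w=0$ instead, and let (12) define $s$ and $\nu$. As $\epsilon\to0$, for $-d\le v\le3d$,
$$s(2\pi+\epsilon v)/\epsilon\ \longrightarrow\ \sigma-\beta v-\tfrac\alpha3(v+d)^2(v-2d),\tag{13}$$
with convergence of derivatives after $t_1$. The limit is positive on $[-d,2d]$, has negative derivative on $[d,3d]$, and equals $\sigma-\sigma_0$ at $3d$.

On this last interval $\nu=-\gamma X_\epsilon+O(1)$, apart from a point mass of size $O(\epsilon)$ at $t_1$. So $\nu$ has bounded variation as a measure, and its mass tends to $-\int_{-d}^{3d}(\sigma-\beta v)\,dv$. This equals $-2\pi$ at $\sigma=\sigma_0$. Throughout the period, $x-X_\epsilon$, $s-S_\epsilon$ and $n:=w-x+s$ are $O(\epsilon)$.

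(3) *Discretization.* Fix a short interval of $\sigma$ about $\sigma_0$, then a small $\epsilon$, and let $\theta\to0$. Put $N=\lceil2\pi/\theta\rceil$. Sample $X_\epsilon,S_\epsilon,W_\epsilon$ at $t_0+2\pi t/N$, and replace derivatives in (12) by $\partial v(t)=(v(t+1)-v(t))/\theta$.

Start from $x(0)=0$, $s(0)=-\theta^2$. Use $w=x-s$ and $\nu=0$ until the first time $t_*$ with $x\le s$. For $t_*\le t<N$, put $w(t)=0$ and $x(t+1)=0$, and let the equation define $\nu(t)$.

This is Euler's method. On each phase it converges with its difference quotients, uniformly in $\sigma$. By transversality, $t_*$ corresponds to $t_1+o(1)$. Up to sample time $2\pi$, $w$ is the positive part of the solution of the linear recursion, and afterwards it is zero. Therefore $s(N)$ is continuous in $\sigma$.

By (13) we can choose $\sigma$ with $s(N)=-\theta^2$. At the end $s$ decreases by at least a fixed multiple of $\theta$ per step, so $s(t)>0$ for $t_*\le t<N$. We obtain nonconstant $N$-periodic sequences with these properties:

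- $w=(x-s)_+$; $\nu=0$ when $x>s$; and $x(t+1)=0$ when $x(t)\le s(t)$.
- The sequences $\partial x+s+\gamma x-\nu$ and $\partial s-\gamma w$ have only Fourier modes $|j|\le2$.
- For $|j|\le2$, the Fourier coefficients of $x,s,n$, taken at the sample times, are arbitrarily close to those of $S+W,S,0$, and $\hat\nu_j$ is arbitrarily close to $-1$.

Any prescribed closeness is achieved with one fixed $\gamma$ and all sufficiently small $\theta$.

(4) *Removing the forcing.* Let $\bar w>0$ be the mean of $w$, let $\xi=x-\bar w$, and put $D_j=(e^{2\pi\mathrm ij/N}-1)/\theta$. For a gain $g>0$ consider
$$(D_j+g)\hat\xi+\hat s=\hat\nu_j,\qquad (D_j+g)\hat s-g\hat\xi=g\hat n_j.\tag{14}$$
For $|j|>2$ our coefficients solve (14) with $g=\gamma$. For $j=0$ we have $\hat\xi_0=\hat s_0-\hat n_0$, so they solve it with $g=(\hat\nu_0-\hat s_0)/(\hat s_0-\hat n_0)$. This gain is close to $(-1-\bar s)/\bar s>0$.

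For $j=1,2$ the solution of (14) is close to $T_j(g)$. No arc of $T_j$ lies in a real affine hyperplane. Indeed, otherwise $\operatorname{Re}(p/\Delta_j)$ would be constant for a nonzero complex polynomial $p$ of degree at most one. Letting $g\to\infty$, the constant is zero. Since $\Delta_j$ and its conjugate polynomial have no common root, the quadratic $\Delta_j$ would divide $p$, which is impossible.

Hence $\mathsf E_jT_j$ is interior to the convex hull of finitely many points $T_j(g_{j,l})$, $1\le l\le r$. This property is stable under small perturbations, and it fixes the closeness required in step (3). Thus $(\hat\xi_j,\hat s_j)$ is a convex combination, with weights $\pi_l$, of the solutions of (14) at the gains $g_{j,l}$.

Choose an orthonormal basis $v_l$ of $\mathbb R^r$ with first components $\sqrt{\pi_l}$, and put $G_j=G_{-j}=\sum_lg_{j,l}v_lv_l^T$. Combine the solutions of (14) with the vector weights $\sqrt{\pi_l}\,v_l$. For the remaining modes take $G_j=gI$ with the gain found above, and multiply the scalar coefficients by the first unit vector $\mathbf u$. This gives real periodic sequences $\boldsymbol\xi,\mathbf s$ in $\mathbb R^r$, with first components $\xi,s$, such that
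$$\partial\boldsymbol\xi+\mathbf s+G\boldsymbol\xi=\nu\mathbf u,\qquad \partial\mathbf s=G(\boldsymbol\xi-\mathbf s+n\mathbf u).\tag{15}$$
Here $G$ is the real positive definite block circulant with symbol $G_j$. Its norm is bounded independently of $\theta$.

(5) *The problem.* Index the variables by $\mathbb Z_N\times\{1,\dots,r\}$. Let $X^*$ equal $\bar w$ in the first component of each block. Take its other components so large that they never enter $C$. Put $\rho_1=1$, $A=G^{1/2}$, $b=-AX^*$ and $c=0$. Then $(X^*,0)$ is a saddle point. Define
$$X(t)=X^*+(\boldsymbol\xi(t+p))_p,\qquad -A^T\lambda(t)=(\mathbf s(t+p))_p .$$
By (15) and step (3), this is an orbit of (1), and $h=\|G\|^{1/2}$. ∎

**Definition.** Let $h_S(\theta)$ be the supremum of the numbers $\bar h$ such that, on every solvable problem (S) with $h\le\bar h$, every orbit of (1) converges to a saddle point. Define $h_I(\theta)$ likewise for (I).

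**Theorem 8.** Up to absolute constant factors, for all $0<\theta<2$,
$$h_S(\theta)\asymp2-\theta,\qquad h_I(\theta)\asymp\frac{2-\theta}{\log(2+1/\theta)} .$$
Equivalently, the threshold for the safety factor $\mu$ has order $(k+1/k)^2$ for (S), and order $(k+1/k)^2\log^2(2+k)$ for (I).

*Proof.* The lower bounds follow from Theorem 4. The upper bounds follow from Theorem 5(b) near $\theta=2$, from Theorems 6 and 7 near $\theta=0$, and from Theorem 5(a) on the remaining compact range.

A counterexample persists when an independent solvable block is added to increase $\|A\|$, so every $h$ above the threshold fails. Finally, $\mu=k^2/h^2$ and $2-\theta=2k^2/(k^2+1)$. ∎

## 4 Characteristics of the Zeroing Rule

(a) The safe step does not depend on the dimension, on $b$ and $c$, on degeneracy, or on the starting point. The rate of linear convergence may depend on the problem.

(b) The condition $\mu>1$ of [1] suffices locally, even at degenerate solutions, but not globally. The zeroing rule and the projected corrector are therefore not interchangeable.

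(c) Shortening the corrector does not make an arbitrarily long predictor safe. With inequality constraints it eventually forces a shorter one.

(d) Under the step condition of Theorem 4, the residual tends to the least-squares correction of the data. This gives a global counterpart of the "minimum variance" property obtained in [1] for a fixed active set.

(e) Only the orders of the thresholds are determined here. Their exact values, including the value at $k=1$, remain open.

## PUBLICATIONS

1. Shang Yi, Zhang Guoguang, Cheng Mengjin. A discussion of the saddle point algorithm for large scale LP problems. Journal of National University of Defense Technology, 17(1), 1995.
2. G. M. Korpelevich. The extragradient method for finding saddle points and other problems. Ekonomika i Matematicheskie Metody, 12, 1976.
3. B. S. He. A projection and contraction method for a class of linear complementarity problems and its application in convex quadratic programming. Applied Mathematics and Optimization, 25, 1992.
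4. B. S. He, X. Wang, J. Yang. A comparison of different contraction methods for monotone variational inequalities. Journal of Computational Mathematics, 27, 2009.
5. M. V. Solodov, P. Tseng. Modified projection-type methods for monotone variational inequalities. SIAM Journal on Control and Optimization, 34, 1996.
6. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. SIAM Journal on Control and Optimization, 38, 2000.
7. Y. Censor, A. Gibali, S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. Journal of Optimization Theory and Applications, 148, 2011.
8. Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively: stochastic extragradient methods with variable stepsize scaling. NeurIPS, 2020.
9. D. Applegate, M. Díaz, H. Lu, M. Lubin. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming. arXiv:2102.04592.
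10. M. Díaz, P. Izquierdo Lehmann, H. Lu, J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.
11. A. J. Hoffman. On approximate solutions of systems of linear inequalities. Journal of Research of the National Bureau of Standards, 49, 1952.
12. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Mathematica, 34, 1970.
13. D. G. Aronson, M. Golubitsky, J. Mallet-Paret. Ponies on a merry-go-round in large arrays of Josephson junctions. Nonlinearity, 4, 1991.
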